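# Worst-Case Optimal Underrelaxation for Asynchronous Projective Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asynchronous projective hedging (APH) converges on convex stochastic programs without any delay-based underrelaxation. We show that its worst-case speed nevertheless requires underrelaxation. Suppose that a Kuhn-Tucker point exists, the proximal parameter is matched to the primal-dual scaling, and the stored scenario solutions are at most $L$ iterations old. For a constant relaxation parameter $\nu\in(0,2)$, we prove a residual bound and, under an error bound, a linear rate, both governed by $\Gamma=(1+\nu L)^2/(\nu(2-\nu))$. Three-stage linear programs with delayed subproblems show that this constant is exact. The worst-case optimal parameter is therefore $\nu=1/(L+1)$, which gives $\Gamma=2L+1$, compared with $(L+1)^2$ for $\nu=1$.

The quadratic loss also occurs without delays, under the greedy dispatch rule used in practice. We give a three-stage linear program with $M$ scenarios on each of two processors that break ties alike. On it, greedy APH with $\nu=1$ needs asymptotically about $(M+1)^2/(4M)$ times as many subproblem solves as progressive hedging. With $\nu=1/M$ and cyclic dispatch, the guarantees for APH are within a constant factor of those for progressive hedging.

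## 1 Introduction

The asynchronous projective hedging (APH) method of Eckstein, Watson, and Woodruff [7] is a relative of the progressive hedging (PH) method [16] for convex multistage stochastic programs. It stores one subproblem solution per scenario and repeats three steps:

1. Recompute the stored solutions of some scenarios, possibly from outdated iterates.
2. Use all the stored solutions to construct a halfspace containing the primal-dual solution set.
3. Move toward the projection of the iterate onto this halfspace, with relaxation parameter $\nu\in(0,2)$.

An advantage claimed for APH in [7] is that $\nu$ need not shrink as the delays grow, and all the experiments there use $\nu=1$. In those experiments, solving just one of the $M$ subproblems held by each processor appears to raise the iteration count by a factor smaller than $M$.

This paper asks whether the freedom from underrelaxation extends from convergence to speed. What can partial dispatch cost when $\nu=1$, and which $\nu$ is best in the worst case? The answer is expressed through

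$$\Gamma(\nu,L)=\frac{(1+\nu L)^2}{\nu(2-\nu)}=2L+1+\frac{\bigl(1-(L+1)\nu\bigr)^2}{\nu(2-\nu)},\tag{1}$$

where $L$ bounds the age of the stored solutions. We assume that a Kuhn-Tucker point exists and that $\nu$ is constant. We also assume that the proximal and scaling parameters are matched, as they are in the `ssn` experiments of [7].

- **Upper bound.** For every schedule, the squared residuals sum to at most $\Gamma$ times the squared initial distance to the solution set. Under an error bound with constant $\kappa$, the squared distance decays geometrically with time constant at most $\kappa^2\Gamma+L$ (Proposition 4).
- **Exactness.** For no $\nu$ and $L$ can $\Gamma$ be replaced by a smaller constant (Proposition 6). Hence $\nu=1/(L+1)$ is the unique optimal choice for the residual bound, and for the linear rate as $\kappa\to\infty$. The examples use delays and many scenarios.
- **Greedy dispatch.** Take $\nu=1$, no delays, a full first iteration, and the greedy rule of [7] with ties broken alike on all processors. On an explicit three-stage linear program, APH then needs order $M$ times as many subproblem solves as PH (Proposition 8).

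From specially chosen initial stored solutions, we also obtain delay-free lower bounds for every $\nu$ (Proposition 9) and for a broad class of two-stage problems (Proposition 10). For unmatched parameters, the upper bound holds with an additional constant factor (Proposition 11).

These are worst-case statements, so they do not contradict the experiments in [7]. They show that the gain seen there cannot be guaranteed at $\nu=1$, and that changing one scalar parameter removes the worst-case loss.

## 2 Related Work

APH specializes the asynchronous projective splitting methods of [4, 5], whose analyses give convergence without rates. Machado [11] obtained complexity bounds for two operators. Johnstone and Eckstein [9] proved ergodic rates, and a linear rate under strong monotonicity and cocoercivity. Both analyses assume that every operator is processed at every iteration without delay, and [9] leaves the asynchronous case for future work. The greedy rule comes from [10], and further experiments with partial activation appear in [3]. We know of no published rate that gives the joint dependence on $\nu$ and $L$.

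Steps that shrink with the delay are familiar in asynchronous fixed-point methods [8, 14] and in the randomized versions of PH in [1]. There they are imposed to ensure convergence. In APH, no $\nu\in(0,2)$ can increase the distance to the solution set, so the reason for underrelaxing is different.

The closest precedent concerns cyclic SOR and Kaczmarz iterations for linear systems. Oswald [12] and Oswald and Zhou [13] obtain bounds with the same algebraic form as (1), with the norm of a triangular matrix in place of $L$. They also note that cyclic projections onto many equally spaced lines converge slowly. Our upper bound follows their pattern of combining a decrease identity with a bound on the residual in terms of the steps. The difference for the lower bounds is that APH generates its own hyperplanes, and under the greedy rule its own ordering as well.

We use two further known ideas. Synchronous projective splitting contains Spingarn's method, and hence PH, for suitable parameters [6]. Douglas-Rachford splitting acts on a pair of subspaces through damped rotations [2].

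## 3 Notation and Problem Setup

Consider a finite scenario tree with leaves $i\in1..n$ and probabilities $\pi_i>0$. Let $f_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be the closed proper convex cost of scenario $i$, after minimization over its last-stage variables. Give $\mathcal Z=(\mathbb R^m)^n$ the inner product $\langle a,b\rangle=\sum_i\pi_ia_i^\top b_i$, and let $\mathcal N\subseteq\mathcal Z$ be the nonanticipativity subspace. The problem is

$$\min_{z\in\mathcal N}\ \sum_{i=1}^n\pi_if_i(z_i).$$

A Kuhn-Tucker pair is a pair $(z,w)\in\mathcal N\times\mathcal N^\perp$ with $-w_i\in\partial f_i(z_i)$ for all $i$. We identify any $(z,w)\in\mathcal N\times\mathcal N^\perp$ with the single vector $p=z-w$, and write $\mathcal S$ for the set of vectors arising from Kuhn-Tucker pairs.

**Algorithm 1 (APH [7]).** Start from $z^0\in\mathcal N$, $w^0\in\mathcal N^\perp$, and stored pairs $(x_i^{-1},y_i^{-1})$. For $k=0,1,\dots$:

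1. Choose $I_k\subseteq1..n$. For each $i\in I_k$, choose $d=d(i,k)\in0..k$ and set
$$x_i^k=\arg\min_x\Bigl\{f_i(x)+(w_i^d)^\top x+\tfrac{\rho_{ik}}2\|x-z_i^d\|_2^2\Bigr\},\qquad y_i^k=w_i^d+\rho_{ik}(x_i^k-z_i^d).$$
For $i\notin I_k$, keep the previous pair.
2. Set $u^k=\operatorname{proj}_{\mathcal N^\perp}x^k$, $v^k=\operatorname{proj}_{\mathcal N}y^k$, $\tau_k=\|u^k\|^2+\|v^k\|^2$, and $\varphi_k=\langle z^k-x^k,w^k-y^k\rangle$.
3. Set $\theta_k=\nu\max\{0,\varphi_k\}/\tau_k$, or $\theta_k=0$ if $\tau_k=0$. Then set $z^{k+1}=z^k+\theta_kv^k$ and $w^{k+1}=w^k+\theta_ku^k$.

We have normalized the scaling parameter $\gamma$ of [7] to $1$. This loses no generality, since dividing the objective by $\sqrt\gamma$ achieves it and replaces $\rho_{ik}$ by $\rho_{ik}/\sqrt\gamma$. The parameters are *matched* if $\rho_{ik}\equiv1$ after this normalization.

A run has a *cold start* if $I_0=1..n$, as in the implementation of [7]. It has a *warm start* if $-y_i^{-1}\in\partial f_i(x_i^{-1})$ for all $i$.

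**Assumption 1** *The set $\mathcal S$ is nonempty, $\nu\in(0,2)$ is constant, and the start is cold or warm. Except in Section 7, the parameters are matched.*

A run has *staleness at most $L$* if, for every $k\ge L$, each pair $(x_i^k,y_i^k)$ was computed from an iterate with index in $(k-L)..k$. If every scenario is processed at least once in any $M$ consecutive iterations and all delays are at most $D$, one may take $L=M-1+D$.

Let $\operatorname{prox}(p)=(\operatorname{prox}_{f_i}(p_i))_{i=1}^n$, and define

$$G(p)=\operatorname{proj}_{\mathcal N^\perp}\operatorname{prox}(p)+\operatorname{proj}_{\mathcal N}\bigl(p-\operatorname{prox}(p)\bigr).$$

The zeros of $G$ are the points of $\mathcal S$, and PH with unit penalty is the iteration $p\mapsto p-G(p)$. We write

$$p^k=z^k-w^k,\qquad q^k=x^k-y^k,\qquad g^k=u^k-v^k,\qquad r_k=\operatorname{dist}(p^k,\mathcal S).$$

Finally, let $\delta_k=\max\{0,\varphi_k\}/\sqrt{\tau_k}$, with $\delta_k=0$ if $\tau_k=0$ or $k<0$. The next proposition collects standard facts in this notation.

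**Proposition 2** *For all $p,q\in\mathcal Z$,*

$$\|G(p)-G(q)-\tfrac12(p-q)\|\le\tfrac12\|p-q\|.\tag{2}$$

*For all $k\geq0$ and any positive $\rho_{ik}$,*

$$g^k=G(q^k),\qquad\tau_k=\|g^k\|^2,\qquad\varphi_k=\langle g^k,g^k+p^k-q^k\rangle,\qquad p^{k+1}=p^k-\theta_kg^k.\tag{3}$$

*Moreover, $\|p^{k+1}-p^k\|=\nu\delta_k$ and*

$$\|p^{k+1}-p^*\|^2\le\|p^k-p^*\|^2-\nu(2-\nu)\delta_k^2\qquad(\forall\,p^*\in\mathcal S).\tag{4}$$

*With matched parameters, $q_i^k=p_i^{d(i,k)}$ for $i\in I_k$.*

**Proof.** For $a,b\in\mathcal Z$, set $g=\operatorname{proj}_{\mathcal N}b-\operatorname{proj}_{\mathcal N^\perp}a$. Then $g+a-b=\operatorname{proj}_{\mathcal N}a-\operatorname{proj}_{\mathcal N^\perp}b$, so

$$\langle g,g+a-b\rangle=\langle a,b\rangle.\tag{5}$$

First take $a=\operatorname{prox}(q)-\operatorname{prox}(p)$ and $b=a-(q-p)$. Then $g=G(p)-G(q)$, and monotonicity of the $\partial f_i$ gives $\langle a,b\rangle\le0$. Thus $\|g\|^2\le\langle g,p-q\rangle$, which is (2).

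Under Assumption 1, $-y_i^k\in\partial f_i(x_i^k)$ for all $i$ and $k\geq 0$. Hence $x^k=\operatorname{prox}(q^k)$ and $g^k=G(q^k)$. Taking $a=z^k-x^k$ and $b=w^k-y^k$ in (5) gives the formula for $\varphi_k$.

For $p^*\in\mathcal S$, (2) yields $\langle g^k,q^k-p^*\rangle\ge\|g^k\|^2$, so $\langle g^k,p^k-p^*\rangle\ge\varphi_k$. Expanding $\|p^k-\theta_kg^k-p^*\|^2$ now gives (4). The other claims are immediate from Algorithm 1. □

In particular, APH coincides with PH when $L=0$ and $\nu=1$.

## 4 A General Rate Bound

There are two natural residuals. The quantity $\sqrt{\tau_k}$ is the one proposed in [7] as a termination test, while $\|G(p^k)\|$ is the length of a PH step from the current iterate. We bound both through

$$R_k=\max\bigl\{\sqrt{\tau_k},\,\|G(p^k)\|\bigr\}.$$

**Proposition 3** *If the staleness is at most $L$, then*

$$R_k\le\delta_k+\nu\sum_{l=k-L}^{k-1}\delta_l\tag{6}$$

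*for all $k\ge L$, and for all $k\ge0$ if the start is cold.*

**Proof.** Let $\alpha=\|g^k+\frac12(p^k-q^k)\|$ and $\beta=\frac12\|p^k-q^k\|$. The triangle inequality and (2) give $R_k\le\alpha+\beta$. By (3),

$$\alpha^2-\beta^2=\varphi_k\le\delta_k\|g^k\|\le\delta_k(\alpha+\beta).$$

Hence $\alpha+\beta\le\delta_k+\|p^k-q^k\|$.

Let $E_l$ be the orthogonal projection that keeps the scenarios whose current pair was computed from an iterate with index at most $l$, and zeroes the rest. Then

$$p^k-q^k=\sum_{l=\max\{0,k-L\}}^{k-1}E_l(p^{l+1}-p^l),$$

and the $l$th term has norm at most $\nu\delta_l$. □

**Proposition 4** *Suppose that the staleness is at most $L$, and let $\Gamma=\Gamma(\nu,L)$.*

1. *One has $\sum_{k\ge L}R_k^2\le\Gamma r_0^2$. With a cold start, the sum may begin at $k=0$.*
2. *If $r_k\le\kappa\|G(p^k)\|$ for all $k$, then*
$$r_k^2\le\exp(1-k/H)\,r_0^2\quad(\forall\,k\geq0),\qquad\text{where } H=\kappa^2\Gamma+L.$$

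**Proof.** For any $l\ge0$, inequality (6), Minkowski's inequality in $\ell^2$, and (4) give

$$\sum_{k\ge l+L}R_k^2\le(1+\nu L)^2\sum_{k\ge l}\delta_k^2\le\Gamma r_l^2.$$

Taking $l=0$ proves the first claim. With a cold start, the same argument covers the terms with $k<L$.

For the second claim, assume $r_0>0$ and let $S_l=\sum_{k\ge l}r_k^2$. Since $\{r_k\}$ is nonincreasing, the last display gives $S_l\le Hr_l^2$, and in particular $H\geq1$. Therefore $S_{l+1}\le(1-1/H)S_l$, so $S_l\le Hr_0^2\exp(-l/H)$. Let $N=\lceil H\rceil$. For $k\ge N-1$,

$$Nr_k^2\le S_{k-N+1}\le Hr_0^2\exp(1-k/H).$$

For smaller $k$, the claim follows from $r_k\le r_0$. □

The error bound in part 2 is automatic for stochastic linear and convex quadratic programs. In that case $G$ is piecewise affine. Robinson's theorem [15] then gives a constant $\kappa_0$ such that $\operatorname{dist}(p,\mathcal S)\le\kappa_0\|G(p)\|$ whenever $\|G(p)\|$ is sufficiently small. By compactness, such a bound holds on every bounded set. By (4), $\kappa$ may therefore be chosen independently of $\nu$ and the schedule.

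Suppose now that APH cycles through $M$ groups of scenarios without delays, and that $\nu=1/M$. Then $H<M(2\kappa^2+1)$, which is $2\kappa^2+1$ passes through the scenarios. The corresponding bound for PH is $\kappa^2$ passes.

Precise knowledge of $L$ is unnecessary. If $\nu=C/(L+1)\le1$, then (1) gives $\Gamma\le(C+1/C)(L+1)$.

## 5 A Family of Stochastic Linear Programs

Fix $s\in(0,1)$ and define the real unit vectors

$$a_\pm=(\sqrt{1-s},\,\pm\sqrt s),\qquad c_\pm=(\sqrt s,\,\mp\sqrt{1-s}).$$

An instance of $\mathrm{LP}(s)$ has three stages, as follows:

S1. There is one first-stage variable, fixed at zero. Its components in all the vectors below remain zero, and we omit them.

S2. The second-stage nodes $j$ have probabilities $P_j$. Each has a decision $\xi\in\mathbb C^2\cong\mathbb R^4$ whose real coordinates lie in $[-1,1]$.

S3. Node $j$ has two equally likely leaves $(j,\pm)$, with recourse costs $|\operatorname{Re}c_\pm^\top\xi|+|\operatorname{Im}c_\pm^\top\xi|$.

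Two bounded last-stage variables model the absolute values, so this is a linear program with a compact feasible set. Its optimal second-stage decisions are zero. Their multipliers are also zero, because $c_+$ and $c_-$ are linearly independent.

We say that $p\in\mathcal Z$ has *amplitudes* $\zeta_j\in\mathbb C$ if $p_{j\pm}=\zeta_j(1,\mp\mathrm i)/\sqrt2$ for all $j$. For such a vector $p=z-w$,

$$\operatorname{dist}(p,\mathcal S)^2=\|p\|^2=\sum_jP_j|\zeta_j|^2=2\|z\|^2.$$

Thus the distance to $\mathcal S$ also measures the error in the decisions. Define

$$\lambda=s+\mathrm i\sqrt{s(1-s)},\qquad h(t)=|1-t\lambda|^2=1+st(t-2)\geq1-s,$$

and note that $\operatorname{Re}\lambda=|\lambda|^2=s$. For an iterate $(z,w)$ and stored pairs $(x,y)$, let $\phi_i=\pi_i(z_i-x_i)^\top(w_i-y_i)$, where the inner product is the real one.

**Proposition 5** *Suppose that $p=z-w$ and $q=x-y$ have amplitudes $\zeta_j$ and $\eta_j$, with $x=\operatorname{prox}(q)$ and $|\eta_j|\le1$. Then $G(q)$ has amplitudes $\lambda\eta_j$, and*

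$$\phi_{j+}=\phi_{j-}=\tfrac12P_j\operatorname{Re}\bigl(\overline{\lambda\eta_j}\,\zeta_j\bigr).$$

**Proof.** Decompose $q_{j\pm}$ along the orthonormal vectors $a_\pm$ and $c_\pm$. The first component lies in the box and has zero cost. The second is a subgradient at the first, because its norm is at most $1$. Hence

$$x_{j\pm}=\frac{\eta_j}{\sqrt2}\bigl(\sqrt{1-s}-\mathrm i\sqrt s\bigr)a_\pm,\qquad q_{j\pm}-x_{j\pm}=\frac{\eta_j}{\sqrt2}\bigl(\sqrt s+\mathrm i\sqrt{1-s}\bigr)c_\pm.$$

Projection onto $\mathcal N$ averages over the two signs, which gives $G(q)_{j\pm}=\lambda\eta_j(1,\mp\mathrm i)/\sqrt2$.

Applying (5) to the two leaves of node $j$ alone,

$$\phi_{j+}+\phi_{j-}=P_j\operatorname{Re}\bigl(\overline{\lambda\eta_j}\,(\lambda\eta_j+\zeta_j-\eta_j)\bigr)=P_j\operatorname{Re}\bigl(\overline{\lambda\eta_j}\,\zeta_j\bigr).$$

The reflection $(\xi_1,\xi_2)\mapsto(\xi_1,-\xi_2)$ exchanges the values of $z,w,x,y$ at the two leaves, so the two terms are equal. □

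On vectors with amplitudes of modulus at most $1$, the error bound therefore holds with equality and $\kappa^2=1/s$. PH multiplies $r_k^2$ by exactly $1-s$ at each iteration.

Suppose that APH always processes the two leaves of a node together, with the same delay. Then $p^k$ and $q^k$ have amplitudes $\zeta_j^k$ and $\eta_j^k$, and

$$\zeta_j^{k+1}=\zeta_j^k-\theta_k\lambda\eta_j^k,\qquad\tau_k=s\sum_jP_j|\eta_j^k|^2,\qquad\varphi_k=\sum_jP_j\operatorname{Re}\bigl(\overline{\lambda\eta_j^k}\,\zeta_j^k\bigr).\tag{7}$$

Since $\varphi_k=\langle g^k,p^k\rangle$, inequality (4) becomes the identity

$$r_{k+1}^2=r_k^2-\frac{2-\nu}\nu\,\theta_k^2\tau_k.\tag{8}$$

The recursion (7) describes APH as long as all amplitudes have modulus at most $1$. It is homogeneous, and its solutions are bounded by (8). We may therefore study (7) first and then scale down the initial amplitudes.

Identity (8) explains the role of $\nu$. Stale information limits the steps $\theta_k$ to order $1/L$, and progress is quadratic in the step. Reducing $\nu$ from $1$ to order $1/L$ changes the steps by only a constant factor, while it increases $(2-\nu)/\nu$ by a factor of order $L$.

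**Proposition 6** *Fix $\nu\in(0,2)$, an integer $L\ge1$, and $\epsilon\in(0,1)$, and let $\Gamma=\Gamma(\nu,L)$. For all sufficiently small $s$ and every $K\ge L$, there exist an instance of $\mathrm{LP}(s)$ and a cold-started run of staleness at most $L$ with the following properties. One has $r_0>0$ and $\|G(p^k)\|^2=sr_k^2$ for all $k$, and for $k\in0..K$,*

$$\tau_k\ge(1-\epsilon)sr_k^2,\qquad r_k^2\ge(1-\epsilon)\Bigl(1-\frac{(1+\epsilon)s}\Gamma\Bigr)^kr_0^2.\tag{9}$$

*Consequently, neither part of Proposition 4 holds with a smaller constant in place of $\Gamma$.*

**Proof.** Let $\theta^*=\nu/(1+\nu L)$, so that

$$\nu(1-L\theta^*)=\theta^*,\qquad\frac{2-\nu}{\nu}(\theta^*)^2=\frac1\Gamma.$$

Fix $\bar\theta\in(\theta^*,\nu)$ with $\bar\theta^2<(1+\epsilon)(\theta^*)^2$.

Index the nodes by binary strings $j=(j_L,\dots,j_K)$, and let $P_j=\prod_k\alpha_k^{j_k}(1-\alpha_k)^{1-j_k}$, with the $\alpha_k$ to be chosen. All nodes start with the same nonzero amplitude and are processed at every iteration. At iteration $k\in L..K$, node $j$ uses iterate $k-L$ if $j_k=1$. In all other cases it uses the current iterate. Thus $\theta_k=\nu$ for $k<L$.

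The amplitude $\zeta_j^k$ depends only on the bits and parameters with index below $k$. We may therefore choose $\alpha_L,\dots,\alpha_K$ in succession, and we claim that they can be chosen to make $\theta_k=\bar\theta$ for $k\in L..K$.

Suppose this has been done below $k$, so that $\theta_l\in[\bar\theta,\nu]$ for $l<k$. If $s<1/16$ and $(1-4\sqrt s)^L\ge\frac12$, induction on $l<k$ gives

$$|\zeta_j^{l+1}-\zeta_j^l|\le2\sqrt s\,|\eta_j^l|\le4\sqrt s\,|\zeta_j^l|.$$

Hence, through iteration $k$, two amplitudes of one node at most $L$ iterations apart have ratio $1+O(\sqrt s)$. The implied constant depends only on $L$.

For a node with $j_k=1$, it follows that

$$\zeta_j^k=\bigl(1-\lambda T(1+O(\sqrt s))\bigr)\eta_j^k,\qquad T=\sum_{l=k-L}^{k-1}\theta_l\ge L\bar\theta.$$

Its contribution to $\varphi_k$ is $sP_j|\eta_j^k|^2\bigl(1-T(1+O(\sqrt s))\bigr)$. For small $s$, this is at most $sP_j|\eta_j^k|^2(1-L\theta^*)$. Therefore $\alpha_k=1$ gives $\theta_k\le\theta^*$, while $\alpha_k=0$ gives $\theta_k=\nu$. By continuity, some $\alpha_k\in(0,1)$ gives $\theta_k=\bar\theta$, which proves the claim.

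The ratio estimate also gives $\tau_k=sr_k^2(1+O(\sqrt s))$. For small $s$, (8) then yields $r_{k+1}^2\ge(1-(1+\epsilon)s/\Gamma)r_k^2$ for $k\in L..K$. Each of the first $L$ iterations multiplies $r_k^2$ by $h(\nu)\ge1-s$. This proves (9).

Summing (9) and letting $K\to\infty$, $s\to0$, and $\epsilon\to0$, in that order, shows that part 1 of Proposition 4 is exact for each of the two residuals. For part 2, take $\Gamma'<\Gamma$ and choose $\epsilon$ and $s$ so small that

$$-\ln\bigl(1-(1+\epsilon)s/\Gamma\bigr)<(\Gamma'/s+L)^{-1}.$$

For large $K$, (9) then contradicts the bound with $\Gamma'$. □

When $L=0$, exactness is immediate from $h(\nu)=1-s/\Gamma(\nu,0)$.

## 6 Block-Asynchronous Operation

The construction above uses adversarial delays and exponentially many scenarios. We now turn to the mode of operation tested in [7], in which there are no delays and the scenarios are divided among processors, called *ranks*.

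Under the *greedy rule*, each rank dispatches its scenario with the most negative $\phi_i$, evaluated at the current iterate and the stored pairs. If no $\phi_i$ is negative, the choice is random. A safeguard gives priority to the longest-waiting scenarios once their wait exceeds a threshold. In the greedy runs below, the greedy choice is always a longest-waiting scenario, so the threshold is irrelevant.

For $\mathrm{LP}(s)$, we take $M$ equally likely nodes and two ranks. One rank holds the leaves $(j,+)$ and the other holds the leaves $(j,-)$.

Suppose the steps taken since node $j$ was last processed sum to $t$. Then (7) gives $\zeta_j=(1-t\lambda)\eta_j$, and hence

$$|\zeta_j|^2=h(t)|\eta_j|^2,\qquad\phi_{j+}+\phi_{j-}=sP_j(1-t)|\eta_j|^2.\tag{10}$$

### 6.1 The Greedy Rule from a Cold Start

When $\nu=1$, cyclic dispatch reduces to a scalar recursion. Let $W_k=(k-M+1)..k$, and set $\sigma_l=0$ and $b_l=1$ for $l\le0$. For $k\ge0$, define

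$$A_k=\sum_{l\in W_k}b_l,\qquad\sigma_{k+1}=1+\frac1{A_k}\sum_{l\in W_k}b_l\sigma_l,\qquad\theta_k=\sigma_{k+1}-\sigma_k,\tag{11}$$

where for $k\geq1$,

$$t_k=\sigma_k-\sigma_{k-M},\qquad b_k=h(t_k)\,b_{k-M}.\tag{12}$$

**Proposition 7** *Let $M\ge2$ and $0<s\le10^{-3}$. Then (11)-(12) have the following properties:*

1. *One has $\theta_0=t_1=1$ and $1<t_k\le3$ for $k\ge2$, and $\{t_k\}$ converges.*
2. *If $|k-l|\le M$, then $|\ln(b_k/b_l)|\le46s$.*
3. *For $k\ge1$, one has $\theta_k=t_k\bigl(1+s(t_k-2)\bigr)b_{k-M}/A_k$ and $0.9\le M\theta_k\le3.2$.*
4. *For $k\ge0$, one has $\ln(b_{k+1}/b_k)<\theta_k/2$.*

The proof is in Appendix A. Part 2 shows that the error never concentrates on a few scenarios, and part 4 will show that the greedy rule never leaves the cyclic order.

**Proposition 8** *Let $M\ge2$ and $0<s\le10^{-3}$. Apply APH to $\mathrm{LP}(s)$ with $\nu=1$ and no delays, from a cold start with all amplitudes equal to $\frac12$. From iteration $1$ on, let each rank dispatch one scenario by the greedy rule. Suppose that the two ranks take the same node whenever the rule leaves a choice. Then the nodes are dispatched cyclically, and*

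$$r_{k+1}^2\ge\Bigl(1-\frac{11s}{M^2}\Bigr)r_k^2\qquad(\forall\,k\ge1).\tag{13}$$

*For all sufficiently large $k$,*

$$1-\frac{r_{k+1}^2}{r_k^2}=\frac{4s}{(M+1)^2}\bigl(1+O(s)\bigr),\tag{14}$$

*where the implied constant is absolute.*

**Proof.** First consider (7) under cyclic dispatch. After the dispatch in iteration $k$, label each node by the iteration $l\in W_k$ in which it was last processed. Nodes processed only in iteration $0$ receive the labels $l\le0$.

By (10) and induction, node $l$ has $|\eta|^2=b_l/4$, and the steps taken since it was processed sum to $\sigma_k-\sigma_l$. Indeed, given this description at iteration $k$,

$$\frac{\varphi_k}{\tau_k}=1-\frac1{A_k}\sum_{l\in W_k}b_l(\sigma_k-\sigma_l)=\sigma_{k+1}-\sigma_k>0.$$

So the APH step is the $\theta_k$ of (11), and (12) gives the next stored amplitude.

Since $\sigma_k-\sigma_l\in[0,3]$ and $1-s\le h\le1+3s$ on that interval,

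$$\frac s{1+3s}\le\frac{\tau_k}{r_k^2}\le\frac s{1-s}.\tag{15}$$

By Proposition 7(2), each $|\zeta_j^k|^2$ is at most $1.06\,r_k^2\le1.06/4$. All amplitudes thus have modulus below $1$, and (7) describes APH.

Next we show that the greedy rule produces this order. Before the dispatch in iteration $k$, both leaves of node $l\in W_{k-1}$ have

$$-\phi=\frac s{8M}\,b_l(\sigma_k-\sigma_l-1).$$

For $k=1$, all these values are zero. For $k\ge2$, let $l_0=\max\{0,k-M\}$ and $a=t_k-1\in(0,2]$. Consider $l>l_0$ and put $\Delta=\sigma_l-\sigma_{l_0}>0$. Proposition 7(4) gives $b_l<\exp(\Delta/2)\,b_{l_0}$. If $\Delta<a$, then

$$b_l(a-\Delta)\le b_{l_0}\,a\exp(\Delta/2)(1-\Delta/2)<b_{l_0}\,a.$$

If $\Delta\ge a$, then $b_l(a-\Delta)\le0<b_{l_0}a$.

The most negative values of $\phi$ therefore occur exactly at the longest-waiting nodes. Ties arise only in the first pass, among nodes in identical states, so we may number those nodes in the order in which they are chosen. The greedy order is thus cyclic.

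Now (13) follows from (8), (15), and $\theta_k\le3.2/M$. For (14), let $t_\infty=\lim t_k$. Parts 2 and 3 of Proposition 7 give $\theta_k=(t_\infty/M)(1+O(s))$ for large $k$. By (11),

$$1=\sum_{l\in W_k}\frac{b_l}{A_k}(\sigma_{k+1}-\sigma_l)=\frac{t_\infty}M\cdot\frac{M+1}2\,\bigl(1+O(s)\bigr).$$

Hence $\theta_k=\frac2{M+1}(1+O(s))$, and (8) and (15) give (14). □

The table shows the asymptotic number of subproblem solves needed to reduce $r_k^2$ by a factor of $\mathrm e$ on this instance, up to factors $1+O(s)$.

| Method | Subproblem solves |
|---|---|
| PH | $2M/s$ |
| APH, $\nu=1$, greedy or cyclic | $(M+1)^2/(2s)$ |
| APH, $\nu=1/M$, cyclic | at most $4M/s$ |

The last row follows from Proposition 4 with $\kappa^2=1/s$. That value applies because (10) gives $\theta_k\le\nu=1/M$, so the amplitudes never exceed their initial modulus.

Proposition 8 is unaffected by the second full iteration used in [7], which is simply a PH step. Replicating the instance extends it to any even number of ranks that break ties alike.

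The proof also shows that one pass of APH acts like a PH step overrelaxed by about $2M/(M+1)$. Such a step is helpful while the residual keeps a nearly constant direction. As the factor approaches $2$, however, it ceases to damp rotation.

### 6.2 Other Relaxation Parameters

With a warm start, a delay-free lower bound is available for every $\nu$.

**Proposition 9** *Let $M\ge2$, $\nu\in(0,2)$, and $s\in(0,1)$. Apply APH to $\mathrm{LP}(s)$, dispatching one node per iteration cyclically and without delays. There is a warm start for which $r_k^2=\omega^kr_0^2>0$ for all $k$, where*

$$0<1-\omega\le\frac{s}{(1-s)\,\Gamma(\nu,(M-1)/2)}\le\frac{4s}{(1-s)\,\Gamma(\nu,M-1)}.$$

**Proof.** For $\omega\in(0,1]$, define

$$\bar l(\omega)=\frac{\sum_{l=0}^{M-1}l\,\omega^{-l}}{\sum_{l=0}^{M-1}\omega^{-l}}\ge\frac{M-1}2,\qquad\theta(\omega)=\frac\nu{1+\nu\bar l(\omega)}.$$

We have $0<M\theta(1)<2$, so $h(M\theta(1))<1$. Since also $h\ge1-s>0$, some $\omega\in(0,1)$ satisfies

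$$h\bigl(M\theta(\omega)\bigr)=\omega^M.\tag{16}$$

Write $\theta=\theta(\omega)$ and take a small $c>0$. For $l\in1..M$, give the node first dispatched in iteration $M-l$ the stored amplitude $\eta=c\,\omega^{-l/2}$ and the current amplitude $(1-l\theta\lambda)\eta$.

We claim that after the dispatch in iteration $k$, the node of age $l\in0..(M-1)$ has

$$|\eta|^2=c^2\omega^{k-l},\qquad\zeta=(1-l\theta\lambda)\eta.$$

For $k=0$, this follows from (10) and (16). If it holds at $k$, then (10) gives $\theta_k=\nu(1-\theta\bar l(\omega))=\theta$. By (7) and (16), it then holds at $k+1$.

Thus $r_k^2$ and $\tau_k$ are proportional to $\omega^k$, and $\tau_k\le sr_k^2/(1-s)$. The bound follows from (8) and $\bar l(\omega)\ge(M-1)/2$. □

Even without delays, then, the worst-case work of cyclic APH over warm starts stays within a constant factor of that of PH as $M\to\infty$ only if $\nu$ is of order $1/M$.

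### 6.3 Two-Stage Problems

Slow runs also exist near the solutions of many two-stage problems.

**Proposition 10** *Consider a two-stage problem with a Kuhn-Tucker pair $(z^*,w^*)$ and first-stage solution $\xi^*$. Suppose that two of the ranks each hold exactly $M\ge4$ scenarios, all of the same probability. Suppose also that, for some $\Delta\ne0$, these $2M$ functions $f_i$ are finite and affine on the segment $\xi^*+[-1,1]\Delta$.*

*Then there are warm starts arbitrarily close to $(z^*,w^*)$ from which PH terminates in one iteration, while APH with $\nu=1$, no delays, and greedy dispatch of one scenario per rank satisfies*

$$\tau_k\ge\exp\Bigl(-\frac{24k}{M^2-1}\Bigr)\tau_0>0\qquad(\forall\,k\geq0).$$

**Proof.** Pair the scenarios of the two ranks as $(j,\pm)$, and let $p^*=z^*-w^*$. Consider vectors with $p_{j\pm}=p^*_{j\pm}\pm\zeta_j\Delta$, where $\zeta_j\in[-1,1]$, and with $p_i=p_i^*$ for all other scenarios.

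A subgradient at the midpoint of a segment on which $f_i$ is affine is a subgradient along the whole segment. Hence $\operatorname{prox}(p)_{j\pm}=\xi^*\pm\zeta_j\Delta$ and $G(p)=p-p^*$. So PH reaches $p^*$ in one step.

For APH, dispatching the other scenarios changes nothing, and $\phi_{j+}=\phi_{j-}$. The relations (7) and (10) hold with $\lambda=s=1$, up to a common positive factor in $\tau_k$ and the $\phi_i$.

We may therefore use the warm start from the proof of Proposition 9, provided that (16) has a solution with $h(t)=(t-1)^2$ and $\nu=1$. Consider the equation

$$\frac1M\sum_{l=0}^{M-1}\cosh\bigl((2l-M+1)u\bigr)=\exp(u).$$

For small $u>0$, the left side is the smaller. At $u=12/(M^2-1)\le\frac45$, the left side is at least $1+u^2(M^2-1)/6=1+2u>\exp(u)$. So there is a root $u\in(0,12/(M^2-1))$.

Set $\omega=\exp(-2u)$. The equation says that $A=\sum_{l=0}^{M-1}\omega^{-l}$ equals $M\omega^{-M/2}$. Summing the series in the definition of $\bar l$ gives

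$$1+\bar l(\omega)=\frac{M\omega^{-M}-A}{\omega^{-M}-1}=\frac M{1+\omega^{M/2}}.$$

Thus $M\theta=1+\omega^{M/2}$, and (16) holds. Under cyclic dispatch we obtain $\tau_k=\omega^k\tau_0$.

Before each dispatch, the pair of age $l\in1..M$ has $-\phi$ proportional to $\omega^{-l}(l\theta-1)$. This is positive and uniquely largest at $l=M$, so the greedy order is the cyclic one. □

For example, suppose that $\xi^*$ is not a vertex of the first-stage feasible set of a linear program. The affineness hypothesis then holds for all scenarios whose recourse costs are differentiable at $\xi^*$.

In these runs $z^k=z^*$ throughout. What converges slowly is the multipliers, the agreement among the scenario solutions, and hence the termination test.

## 7 Including General Proximal Parameters

Matching is needed for the exact constant, but not for the form of the upper bound.

**Proposition 11** *Suppose that $1/\chi\le\rho_{ik}\le\chi$ for all $i$ and $k$. Then Proposition 4 holds with $4\chi^2\Gamma(\nu,L)$ in place of $\Gamma$.*

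**Proof.** It suffices to prove (6) with an extra factor of $2\chi$. Let $a=z^k-x^k$, $b=w^k-y^k$, and $Q^2=\|a\|^2+\|b\|^2$. The quantities in the proof of Proposition 3 are $\alpha=\frac12\|a+b\|$ and $\beta=\frac12\|a-b\|$. Hence $R_k\le\alpha+\beta\le Q$.

Suppose that the current pair of scenario $i$ was computed from $(\hat z_i,\hat w_i)$ with parameter $\rho_i$. Then

$$e_i:=\rho_i^{1/2}a_i-\rho_i^{-1/2}b_i=\rho_i^{1/2}(z_i^k-\hat z_i)-\rho_i^{-1/2}(w_i^k-\hat w_i).$$

Let $B=\nu\sum_{l=k-L}^{k-1}\delta_l$. Telescoping as in Proposition 3 gives $\|e\|\le\sqrt{2\chi}\,B$. Expanding $\|e\|^2$ then yields

$$Q^2\le\chi\bigl(2\varphi_k+\|e\|^2\bigr)\le2\chi\delta_kQ+2\chi^2B^2.$$

Therefore $Q\le2\chi(\delta_k+B)$. □

## 8 Possible Further Work

Without delays, we have determined the worst case only up to a constant factor, and the exact constant remains open. Our lower bounds do not cover random dispatch or independent tie-breaking on different ranks, and Proposition 10 does not show that its slow runs are reached from a cold start. We have also not tested underrelaxation computationally. The discussion in Section 6.1 suggests starting with $\nu=1$ and moving to $\nu\approx1/(L+1)$ once the residual direction begins to turn.

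## A Proof of Proposition 7

**Proof.** For $a\ge1$, call the index set $W_{aM}$ the $a$th *pass*. Let

$$F(t)=h(t)+t-1=t\bigl(1+s(t-2)\bigr).$$

**Step 1: positivity and the first pass.** For $k\geq1$, subtract the relation $A_{k-1}(\sigma_k-1)=\sum_{l\in W_{k-1}}b_l\sigma_l$ from the same relation at the next index. Using $A_k-A_{k-1}=b_k-b_{k-M}$, we obtain

$$A_k\theta_k=b_k+(t_k-1)b_{k-M}=F(t_k)\,b_{k-M}.\tag{17}$$

This is the formula in part 3. Since $\theta_0=1$ and $F(t)>0$ for $t>0$, induction gives $\theta_k>0$ for all $k$.

By (11), $\sigma_k-1$ is a weighted average of $\sigma_{k-M},\dots,\sigma_{k-1}$. Hence $t_k\ge1$, with strict inequality for $k\ge2$.

For $k\in1..(M-1)$, we have $t_{k+1}=t_k+\theta_k$, $b_{k-M}=1$, and $A_k\ge(1-s)M$. As long as $t_k\le3$, (17) gives

$$t_{k+1}\le t_k\Bigl(1+\frac{1+s}{(1-s)M}\Bigr).$$

Therefore $t_k\le\exp(1.003)<3$ throughout the first pass.

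**Step 2: a maximum principle.** For $k\ge M$ and $l\in W_k$, define

$$\mu_{kl}=\frac{b_{l-M}}{A_{k-M}},\qquad\bar h_k=\sum_{l\in W_k}\mu_{kl}h(t_l)=\frac{A_k}{A_{k-M}},\qquad\bar\sigma_k=\sum_{l\in W_k}\mu_{kl}\sigma_l.$$

The $\mu_{kl}$ sum to $1$ over $l\in W_k$. Subtracting (11) at $k-M$ from (11) at $k$ gives

$$t_{k+1}=\sum_{l\in W_k}\mu_{kl}t_l+\frac1{\bar h_k}\sum_{l\in W_k}\mu_{kl}h(t_l)(\sigma_l-\bar\sigma_k).$$

For any $c$, we may replace $h(t_l)$ in the last sum by $h(t_l)-h(c)=s(t_l-c)(t_l+c-2)$. Thus

$$t_{k+1}-c=\sum_{l\in W_k}\mu_{kl}(t_l-c)\Bigl[1+\frac{s(t_l+c-2)(\sigma_l-\bar\sigma_k)}{\bar h_k}\Bigr].\tag{18}$$

Suppose that $c$ and all the $t_l$ with $l\in W_k$ lie in $[1,3]$. Then $|\sigma_l-\bar\sigma_k|\le t_k\le3$, so each bracket is at least $1-12s/(1-s)\ge0.98$. Taking $c$ to be the least and then the greatest of these $t_l$ shows that $t_{k+1}$ lies between them.

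By induction, $t_k\in[1,3]$ for all $k\geq1$. Moreover, the smallest interval $J_a$ containing the values $t_l$ from pass $a$ also contains all later values. Let $\epsilon_a\le2$ denote its length.

**Step 3: contraction.** Fix $a$, and for $i\in1..M$ write $\mu_i=\mu_{aM,(a-1)M+i}$. Let $k\in aM..((a+1)M-1)$, and let $l\in W_k$ be congruent to $i$ modulo $M$.

The numerator of $\mu_{kl}$ differs from that of $\mu_i$ by a factor in $[1-s,1+3s]$, and so does the denominator. Hence $\mu_{kl}\ge0.99\mu_i$.

Let $c$ be either endpoint of $J_a$, and put $X_i=|t_{(a-1)M+i}-c|$ and $X_i'=|t_{aM+i}-c|$. All the terms in (18) have the same sign, so

$$X_i'\ge0.9\Bigl(\sum_{j<i}\mu_jX_j'+\sum_{j\ge i}\mu_jX_j\Bigr).$$

Choose $i^*$ such that $\sum_{j\le i^*}\mu_j\ge\frac12$ and $\sum_{j\ge i^*}\mu_j\ge\frac12$. Let $Y(c)=\sum_{j\ge i^*}\mu_jX_j$. For $i\le i^*$, the second sum gives $X_i'\ge0.9\,Y(c)$. For $i>i^*$, the first sum then gives $X_i'\ge0.4\,Y(c)$.

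The values of $Y$ at the two endpoints add up to at least $\epsilon_a/2$. Consequently,

$$\epsilon_{a+1}\le0.8\,\epsilon_a,\qquad\sum_{a\ge1}\epsilon_a\le10.\tag{19}$$

This completes part 1.

**Step 4: the weights.** Let $\psi=\ln h$. On $[1,3]$ we have $0\le\psi'\le4.1s$, and $\psi(2)=0$. Set $t_l=2$ for $l\le0$. For $l<k\le l+M$,

$$\ln\frac{b_k}{b_l}=\sum_{j\ge0}\bigl(\psi(t_{k-jM})-\psi(t_{l-jM})\bigr).$$

If $l-jM$ lies in pass $a$, the two arguments differ by at most $\epsilon_a$, and each pass occurs at most once. At most one further term is nonzero, and its arguments differ by at most $1$. By (19), the sum has modulus at most $4.1s\cdot11\le46s$. This proves part 2.

Since $1-s\le F\le3(1+s)$ on $[1,3]$, the bounds in part 3 now follow from (17).

**Step 5: consecutive weights.** For $k\in1..M$, we have $t_{k+1}-t_k\le\theta_k\le3.2/M$. If instead $k-M$ lies in pass $a\ge1$, then (17) gives

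$$t_{k+1}-t_k=\theta_k-\theta_{k-M}=\frac{b_{k-M}}{A_{k-M}}\Bigl(\frac{F(t_k)}{\bar h_k}-\frac{F(t_{k-M})}{h(t_{k-M})}\Bigr).$$

All the values of $t$ involved lie in $J_a$. On $[1,3]$ we have $|F'|\le1+4s$ and $|h'|\le4s$, so the expression in parentheses has modulus at most $1.02\,\epsilon_a$. By part 2, $|t_{k+1}-t_k|\le1.1\,\epsilon_a/M$.

For $k\le0$ we have $b_{k+1}\le b_k$, which proves part 4 at $k=0$. For $k\ge1$,

$$\ln\frac{b_{k+1}}{b_k}=\ln\frac{b_{k+1-M}}{b_{k-M}}+\psi(t_{k+1})-\psi(t_k).$$

Iterating this relation, and using (19) and the monotonicity of $\psi$ on $[1,3]$, we conclude that

$$\ln\frac{b_{k+1}}{b_k}\le\frac{4.1s\,(3.2+11)}M<\frac{0.06}M<\frac{\theta_k}2.\qquad□$$
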